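# Dimension reduction with functionally related covariates: a zero–one law for almost every index space

Claude

*Autonomous unpublished manuscript*

**Summary.** When covariates are functions of one another, the directions of a multi-index regression may be confounded with other directions. We describe this confounding for an arbitrary law of the covariate vector $X\in\mathbb R^p$ and almost every $D$-dimensional index $B^{\rm T}X$. Suppose that the law puts no mass on hyperplanes or on $D$-dimensional $C^1$ surfaces. Then the law of $X$ given $B^{\rm T}X$ spreads in all $p-D$ available directions on the absolutely continuous part of the law of the index, and is a point mass on the singular part. The relations between the covariates need no smoothness. This is a version for measures of Bertini's theorem on linear sections. For bounded $X$ with such a law, and almost every $B$, it makes the dimension reduction space unique for a Baire generic smooth link whenever the index has an absolutely continuous component. For such links the dimension can be estimated consistently and the space at rate root $n$, efficiently under normal errors. Estimation requires a known bound on $s\ge2$ derivatives of the link, with $s>D/2$, exogenous geometrically mixing covariates and sub-Gaussian errors. If the index is singular, a locally uniform root $n$ rate is impossible under normal errors, whatever the smooth link.

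*Keywords*: Bertini theorem; Dimension reduction; Identifiability; Non-linear confounding; Semiparametric efficiency; Singular design; Sliced measures

## 1. Introduction

Consider a response $y$ and a covariate vector $X\in\mathbb R^p$ that follow the model

$$y=g(B_0^{\rm T}X)+\varepsilon,\qquad E(\varepsilon|X)=0. \tag{1.1}$$

Both the link $g$ and the $p\times D$ matrix $B_0$, which has orthonormal columns, are unknown, and $1\le D<p$. Following Xia *et al.* (2002), we call the column space $\mathcal S(B_0)$ the effective dimension reduction (EDR) space; see also the central mean subspace of Cook and Li (2002). Our question is which laws of $X$ allow this space to be estimated.

Successive methods have asked less of the design. Sliced inverse regression (Li, 1991) needs $E(X|B_0^{\rm T}X)$ to be linear. The minimum average variance estimation (MAVE) method of Xia *et al.* (2002) removes that requirement, but its theory assumes a smooth joint density. Hristache *et al.* (2001) and Dalalyan *et al.* (2008) need well-conditioned local designs in all $p$ dimensions. The efficiency theory of Ma and Zhu (2014) and Luo *et al.* (2014) starts from an identified parameter with non-singular information.

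These results leave open the case of functionally related covariates, where there is a real obstacle. If $x_2=\log x_1$, a function of $x_1$ is also a function of $x_2$. Li (1997) studied this phenomenon under the name of non-linear confounding, and Ichimura (1993) gave identification conditions for one index and differentiable relations. Xia *et al.* (2002), section 3.4, regard such models as not estimable in general. They suggest, without proof, that a local form of MAVE remains usable if $B^{\rm T}X$ has a density, and certain conditional moments are smooth, for $B$ near $B_0$. K.-C. Li and Cook return to the matter in the discussion of that paper.

First-order information about $B_0$ comes only from the variation of $X$ within the level sets of $B_0^{\rm T}X$, and variation is needed in all $p-D$ directions. A density for the index does not by itself provide this, as the example above shows. Nor does a dimension count. If the law of $X$ has dimension $\alpha$, its typical conditional laws have dimension about $\alpha-D$, which may be close to 0 while $p-D$ is large.

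We prove that, outside a null set of index spaces that does not depend on the link, a density is nevertheless the right criterion. The only restrictions are that $X$ puts no mass on hyperplanes or on $D$-dimensional surfaces. A decomposition describes the laws that violate these restrictions, including those with categorical covariates. We then deduce results on uniqueness and efficient estimation.

Section 2 states the results. Section 3 relates them to work in geometry, Section 4 gives examples and Section 5 concludes. The assumptions and all proofs are in Appendix A.

## 2. Estimability of the effective dimension reduction space

### 2.1. The covariates given the index

Let $\mu$ be the law of $X$. A measure *charges* a set if it gives the set positive mass. A *flat* is an affine subspace, and a *$D$-surface* is an embedded $D$-dimensional $C^1$ submanifold. A measure is *irreducible* in a flat $F$ if it is carried by $F$ and charges no smaller flat. We call $\mu$ *$D$-diffuse* if it charges no hyperplane and no $D$-surface.

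Every law can be written as

$$\mu=\mu_0+\sum_{j\ge1}\mu_j, \tag{2.1}$$

where $\mu_0$ is carried by countably many $D$-surfaces, and each other $\mu_j$ charges no $D$-surface and is irreducible in a flat $F_j$ of dimension greater than $D$. To see this, remove a countable union of $D$-surfaces of maximal mass. Then remove the countably many $(D+1)$-flats charged by the remainder, then the $(D+2)$-flats, and so on up to $\mathbb R^p$.

Let $v$ be the volume of the unit ball of $\mathbb R^D$. For a $p\times D$ matrix $B$, let $A_B$ be the set of $u$ at which

$$P(|B^{\rm T}X-u|\le\delta)/(v\delta^D)$$

has a finite positive limit as $\delta\to0$. The restriction of the law of $B^{\rm T}X$ to $A_B$ is its absolutely continuous part, and the rest is its singular part. We call $R=\{B^{\rm T}X\in A_B\}$ the *regular event*. Thus $P(R)=1$ when the index has a density and $P(R)=0$ when its law is singular.

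'Almost every $B$' refers to Lebesgue measure on matrices or, equivalently, to the uniform distribution of $\mathcal S(B)$.

**Theorem 1.** Let $\mu$ be any probability measure on $\mathbb R^p$. For almost every $B$ the following statements hold almost surely.

(a) Off $R$, the conditional law of $X$ given $B^{\rm T}X$ is a point mass.

(b) On $R$, the conditional law given $B^{\rm T}X=u$ is $\sum_{j\ge0} f_j(u)\kappa_{j,u}/\sum_{j\ge0} f_j(u)$. Here $f_j$ is the density of the absolutely continuous part of the image of $\mu_j$, and $\kappa_{j,u}$ is the conditional law under $\mu_j$. Among the terms with $f_j(u)>0$, the law $\kappa_{0,u}$ is discrete, and for $j\ge1$ the law $\kappa_{j,u}$ is irreducible in the flat $F_j\cap\{x:B^{\rm T}x=u\}$, which has dimension $\dim F_j-D$.

(c) In particular, if $\mu$ is $D$-diffuse, the conditional law is irreducible in the whole level set on $R$. If also $E|X|^2<\infty$, then

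$$\operatorname{rank}\operatorname{cov}(X|B^{\rm T}X)=(p-D)\,\mathbf 1_R. \tag{2.2}$$

Equation (2.2) is the zero–one law of the title. For a diffuse design and almost every index, confounding is either absent or total.

Hausdorff dimension often decides which case occurs. If $\mu$ is carried by a set of zero $D$-dimensional Hausdorff measure, then $P(R)=0$ for all $B$. If $\mu$ charges no set of Hausdorff dimension at most $D$, then $P(R)=1$ for almost every $B$. Indeed, its lower local dimension then exceeds $D$ almost everywhere, so $\mu$ is a countable sum of compactly supported measures of finite $D$-energy. Almost all $D$-dimensional projections of such measures have densities (Mattila (1995), theorem 9.7). Theorem 1 itself has no dimension hypothesis, and covers laws of dimension exactly $D$.

### 2.2. Information and uniqueness

From now on $X$ is bounded and $s\ge2$ is an integer. Let $\mathcal C^s$ be the Banach space of functions whose partial derivatives of order at most $s-1$ are bounded and Lipschitz. The norm $\|g\|$ is the largest of these bounds and Lipschitz constants.

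Put $k=p-D$ and split $X$ into $W\in\mathbb R^D$ and $Z\in\mathbb R^k$. When the top $D\times D$ block of $B$ is invertible, as it is for almost every $B$, the index is an invertible linear transformation of

$$U_\theta=W+\theta^{\rm T}Z,\qquad \theta\in\mathbb R^{k\times D}.$$

Let $\theta_0$ correspond to $B_0$ and write $U=U_{\theta_0}$. We keep the letter $g$ for the link in these co-ordinates. Define

$$V=Z-E(Z|U),\qquad \psi=\nabla g(U)\otimes V,\qquad J=E(\psi\psi^{\rm T}),$$

$$\Sigma_g=E\{\nabla g(U)\nabla^{\rm T}g(U)\mathbf 1_R\}.$$

For independent observations with $N(0,\sigma^2)$ errors, $J/\sigma^2$ is the semiparametric information for $\operatorname{vec}\theta$. The matrix $\Sigma_g$ is the average outer product of gradients over the regular event.

A *competitor* is a subspace $\mathcal S(B)\ne\mathcal S(B_0)$ of dimension at most $D$, with $B$ orthonormal, together with a link $h$ such that $E(y|X)=h(B^{\rm T}X)$ almost surely.

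**Theorem 2.** Let $X$ be bounded with a $D$-diffuse law. For $B_0$ outside a null set that depends only on $\mu$, the following statements hold.

(a) For every $g\in\mathcal C^s$, $J$ is non-singular if and only if $\Sigma_g$ is non-singular. In that case, for each $L$, some neighbourhood of $\mathcal S(B_0)$ among $D$-dimensional subspaces contains no competitor with $\|h\|\le L$.

(b) If $D=1$, $g\in\mathcal C^s$ and $\Sigma_g>0$, there is no competitor with a Lipschitz link.

(c) If $P(R)>0$, then for every $g$ in a dense $G_\delta$ subset of $\mathcal C^s$ the matrix $\Sigma_g$ is non-singular and there is no competitor with a link in $\mathcal C^s$.

Example 4 shows that part (b) does not extend to $D\ge2$.

### 2.3. Estimation of the directions and the dimension

Fix $s$, a bound $L$ on the norm of the link, and a closed set $\Theta$ of candidate subspaces. An *unrestricted search* takes $\Theta$ to consist of all non-zero subspaces of $\mathbb R^p$. Let $\mathcal M_d$ be the class of functions $h(B^{\rm T}x)$ with $B$ orthonormal of order $p\times d$, $\mathcal S(B)\in\Theta$ and $\|h\|\le L$.

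*Step 1 (pilot and dimension).* Set aside every $\ell$th observation, where $\ell=\lceil\log^2n\rceil$. This gives $n_0=\lfloor n/\ell\rfloor$ pilot observations. Put $\delta_d=n_0^{-s/(2s+d)}$, and take a smallest $\delta_d$-net of $\mathcal M_d$ in the uniform norm on a known ball containing $X$. Let $\mathrm{RSS}(d)$ be the least mean-squared pilot residual over this net, or $\infty$ if $\mathcal M_d$ is empty. Let $\hat d$ minimize $\mathrm{RSS}(d)+d/\log n$, and write the selected function as $\tilde g(U_{\tilde\theta})$.

The remaining steps use $\hat d$ in place of $D$. If they are not defined, report the pilot.

*Step 2 (local fits).* Take $b=n^{-a}$ and $r=n^{-a'}$, where

$$\frac1{2s}<a<a'<\min\left(\frac1D,\frac{s}{2s+D}\right). \tag{2.3}$$

This is possible when $s\ge2$ and $s>D/2$. Partition $\mathbb R^D$ into cubes $Q$ with side $b$ and centres $c_Q$. Let $I_Q$ contain the non-pilot observations with $U_{\tilde\theta,i}\in Q$.

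Let $\phi$ be the vector of monomials of degree at most $s-1$, starting with 1, and put $\Gamma=\int_{[-1/2,1/2]^D}\phi\phi^{\rm T}$. For $i\in I_Q$ write $\phi_i(\theta)=\phi\{(U_{\theta,i}-c_Q)/b\}$. Retain $Q$ if $I_Q$ is non-empty and

$$\lambda_{\min}\Big\{|I_Q|^{-1}\sum_{i\in I_Q}\phi_i(\tilde\theta)\phi_i(\tilde\theta)^{\rm T}\Big\}\ge\tfrac12\lambda_{\min}(\Gamma).$$

In each retained cube, let $w_i(\theta)$ be the residuals from the least squares regression of $\tilde S_i=\nabla\tilde g(U_{\tilde\theta,i})\otimes Z_i$ on $\phi_i(\theta)$. Set $w_i(\theta)=0$ for all other observations.

*Step 3 (directions).* Let $\hat\theta$ minimize $|\sum_iw_i(\theta)y_i|$ over $|\theta-\tilde\theta|\le r$.

As in refined MAVE, the neighbourhoods are held fixed while the index in the local polynomial varies. Partialling out by piecewise polynomials goes back at least to Chen (1988). For efficient estimation in partially linear models under weak conditions on the design, see Bhattacharya and Zhao (1997).

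**Theorem 3.**

(a) Suppose that conditions 1–5 of Appendix A hold and $J$ is non-singular. Then $P(\hat d=D)\to1$ and

$$n^{1/2}\operatorname{vec}(\hat\theta-\theta_0)=J^{-1}n^{-1/2}\sum_{i=1}^n\psi_i\varepsilon_i+o_P(1)\ \Rightarrow\ N\{0,J^{-1}E(\varepsilon^2\psi\psi^{\rm T})J^{-1}\}.$$

For independent observations with $N(0,\sigma^2)$ errors, the limiting variance is the information bound $\sigma^2J^{-1}$.

(b) Suppose that condition 1 holds, $g\in\mathcal C^s$, the errors are independent $N(0,\sigma^2)$ variables independent of the covariates, and $J$ is singular. For any $K,\eta>0$ there are parameters $(\theta_n,g_n)$, with $|\theta_n-\theta_0|=Kn^{-1/2}$ and $\|g_n-g\|\to0$, whose sample laws are eventually within Kullback–Leibler divergence $\eta$ of the true law. Hence no estimator is root $n$ consistent uniformly near $(\theta_0,g)$, even if $\mu$ is known.

Theorem 3 does not require $\mu$ to be diffuse. Neither $E(Z|U)$ nor the density of the regular part of $U$ need be continuous. The three theorems combine as follows.

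**Corollary 1.** Suppose that conditions 1–3 hold and $\mu$ is $D$-diffuse. For almost every $B_0$ the following statements hold.

(a) If $B_0^{\rm T}X$ has a non-zero absolutely continuous component, the conclusion of theorem 3(a) holds with an unrestricted search for a dense $G_\delta$ set of links.

(b) For every link with $\Sigma_g$ non-singular, it holds when $\Theta$ is a sufficiently small closed neighbourhood of $\mathcal S(B_0)$. If $D=1$ the search may be unrestricted.

(c) For every link with $\Sigma_g$ singular, the impossibility in theorem 3(b) holds under normal errors. This includes all links in $\mathcal C^s$ when $B_0^{\rm T}X$ has a singular law.

## 3. Links with other results

A form of Bertini's theorem says that a general hyperplane section of an irreducible complex variety, not contained in a hyperplane, spans that hyperplane (Harris (1992), lecture 18). Theorem 1 is an analogue for real measures without algebraic or differentiable structure.

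The real field is essential. Regard a normal vector in $\mathbb R^p$, $p\ge3$, as a vector in $\mathbb C^p$. A general complex index $\beta^{\rm T}X$ has a density on $\mathbb C$, but it determines the second index $\bar\beta^{\rm T}X$.

The slicing theorems of Marstrand and Mattila (Mattila (1995), chapter 10) give the dimension of typical conditional laws. This yields irreducibility when the dimension of $\mu$ exceeds $p-1$, as used by Shmerkin and Yavicoli (2023). Theorem 1 lowers the requirement from $p-1$ to $D$ for laws that charge no hyperplane, and also treats the critical dimension.

Related non-concentration questions arise, under dimension hypotheses, in the study of radial projections by Shmerkin and Wang (2025), Orponen *et al.* (2024) and Ren (2023). Bright *et al.* (2025), from whom we take the word irreducible, use an induction that projects from points of the measure. Ours does too. Their lemma 1.6 shows that a set carrying an irreducible Frostman measure of exponent greater than 1 spans a family of hyperplanes of full Hausdorff dimension. Theorem 1 with $D=1$ shows that this family has positive measure. Our proof does not use these radial projection theorems.

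Two ingredients are close to known results.

(a) Part (a) of theorem 1 is a localized form of the almost sure injectivity theorems of Barański *et al.* (2020) and Tasso (2025).

(b) Lemma 1, which starts the induction, is a variant of the rectifiability criteria of Tasso (2022, 2025). Its proof follows the Besicovitch–Federer argument (Federer (1969), section 3.3; Mattila (1995), lemma 15.14 and chapter 18).

The main new step is from the absence of atoms to the absence of every linear relation in the conditional law.

## 4. Examples

*Example 1 (arbitrary relations).* Let $X=(T,\varphi(T))$, where $T$ has a density on $\mathbb R^q$, $q>D$, and $\varphi$ is any Borel map. No set of Hausdorff dimension at most $D$ is charged. If no affine relation holds with positive probability, $\mu$ is $D$-diffuse and $P(R)=1$ for almost every $B$. Almost every index is therefore free of confounding, however many derived covariates are included.

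*Example 2 (one latent variable).* Let $T$ be uniform on $[0,1]$ and let $X=(T,\xi(T))$, where $\xi$ is a fixed typical path of Brownian motion in $\mathbb R^{p-1}$. For $1<\alpha<3/2$, the average over paths of $|X(t)-X(t')|^{-\alpha}$ is $O(|t-t'|^{1/2-\alpha})$, so $\mu$ has finite $\alpha$-energy. Also $p+1$ independent copies of $X$ are almost surely affinely independent, so $\mu$ charges no hyperplane.

Thus $\mu$ is 1-diffuse and almost every single index has a density. Corollary 1(b) gives root $n$ estimation for any fixed $p$, although every covariate is a function of the first.

*Example 3 (categorical covariates).* Let $X=(C,X')$ be bounded, where $C$ takes finitely many values in $\mathbb R^q$ and, given $C=c$, the vector $X'$ is $D$-diffuse in $\mathbb R^{p-q}$. The flats in equation (2.1) are $\{c\}\times\mathbb R^{p-q}$. For almost every $B$, theorem 1(b) gives on $R$

$$\operatorname{rank}\operatorname{cov}(X|B^{\rm T}X=u)=p-q-D+\dim\operatorname{aff}\{c:f_c(u)>0\}.$$

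Rank is lost only through lack of overlap between the categories.

*Example 4 (an exceptional link).* Let $D\ge2$ and let $X$ be uniform on the unit sphere of $\mathbb R^{2D}$. This law is $D$-diffuse and all its $D$-dimensional projections have densities. For every $B_0$, with orthogonal complement $B_1$,

$$|B_0^{\rm T}X|^2=1-|B_1^{\rm T}X|^2.$$

The link $|u|^2$ has non-singular $\Sigma_g$ and a distant competitor. Some such links must therefore be excluded in theorem 2(c).

## 5. Conclusions

For designs that charge no hyperplane and no $D$-surface, and for almost every index space, non-linear confounding occurs exactly on the singular part of the law of the index. The number and the roughness of the relations between the covariates play no further role. This supports the density criterion suggested by Xia *et al.* (2002), without their smoothness conditions on the design.

The results have limits. The exceptional null set may contain directions of practical interest, such as a co-ordinate axis. The law of $X$ is held fixed as $B_0$ varies, so autoregressions are not covered. The limit theorem needs $s>D/2$ and is not uniform over designs. The pilot is a theoretical construction, and we make no claim about its computational cost.

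## Appendix A

### A.1. Assumptions and remarks

*Condition 1.* $\{X_i\}$ is stationary, takes values in a known ball, and is absolutely regular with geometrically decreasing coefficients $\beta(j)$.

*Condition 2.* Given the whole covariate sequence, the errors are independent, and the law of $\varepsilon_i$ is a fixed function of $X_i$. For some $\kappa$, $E(e^{t\varepsilon}|X)\le e^{\kappa t^2}$ for all real $t$.

*Condition 3.* Model (1.1) holds with $\|g\|\le L$, where $s\ge2$, $s>D/2$, and $s$ and $L$ are known.

*Condition 4.* The top block of $B_0$ is invertible, and $V=0$ almost surely off $R$.

*Condition 5.* $\Theta$ contains $\mathcal S(B_0)$ and no competitor with $\|h\|\le L$.

By theorem 1(a), condition 4 holds for almost every $B_0$, whatever $\mu$ is. Theorem 2 supplies condition 5 in the cases of corollary 1.

We write $\mathbb B(u,\delta)$ for a closed ball and Leb for Lebesgue measure. Constants $C$ may change from line to line. Three standard facts are used.

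**(F1)** For a finite measure $\omega$ on $\mathbb R^D$, the ratio $\omega\{\mathbb B(u,\delta)\}/(v\delta^D)$ converges Lebesgue almost everywhere to the density of the absolutely continuous part. It tends to $\infty$ almost everywhere for the singular part. If its lower limit is at most $\lambda$ on a Borel set $E$, then $\omega(E)\le\lambda\operatorname{Leb}(E)$. See Mattila (1995), chapter 2.

**(F2)** A Lipschitz graph over a subset of $\mathbb R^D$ is covered by countably many $D$-surfaces and a set of zero $D$-dimensional Hausdorff measure. A Lipschitz map from a $D$-surface to $\mathbb R^D$ takes almost every value at most countably often. See Federer (1969), section 3.2.

**(F3)** On a cube of side $l$ in $\mathbb R^d$, the class $\{\|h\|\le L\}$ has a uniform $\delta$-net of log-cardinality at most

$$C\,l^d(L/\delta)^{d/s}+O\{\log(1/\delta)\},$$

where $C$ depends only on $s$ and $d$. This is the bound of Kolmogorov and Tikhomirov (1959), after subtracting a Taylor polynomial and rescaling the cube.

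### A.2. Proof of theorem 1

Write $x=(w,z)\in\mathbb R^D\times\mathbb R^k$ and $U_\theta(x)=w+\theta^{\rm T}z$. It suffices to treat almost every $\theta$.

#### A.2.1. The singular part

Let $I_1$ and $I_2$ be disjoint closed balls in $\mathbb R^k$ with rational centres and radii. Let $\mu^{(i)}$ be the restriction of $\mu$ to $\{z\in I_i\}$. For a bounded set $T$ of matrices,

$$\operatorname{Leb}\{\theta\in T:|U_\theta(x-x')|\le\delta\}\le C\delta^D\qquad(z\in I_1,\ z'\in I_2).$$

Fatou's lemma and Fubini's theorem give

$$\int_T\int\liminf_{\delta\to0}\delta^{-D}\mu^{(2)}\{x':|U_\theta(x'-x)|\le\delta\}\,\mu^{(1)}({\rm d}x)\,{\rm d}\theta<\infty .$$

By (F1), for almost every $\theta$ and all such pairs of balls, the image of $\mu^{(1)}$ is singular with respect to the singular part of the image of $\mu^{(2)}$.

Suppose that the conditional law of $Z$ is non-degenerate with positive probability off $R$. Then, for some pair of balls, it charges both balls for all $u$ in a Lebesgue null set of positive probability. On that set the two images are non-zero and equivalent, which is a contradiction. Thus $Z$, and hence $X$, is determined by the index off $R$. This proves part (a).

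#### A.2.2. Admissible pairs

For the regular part we work in real projective space $\mathbb P^p$, where flats, surfaces and $D$-diffuse measures are defined in the same way. The $k$-flats form a manifold, as do those through one point or through two distinct points. On a manifold, absolute continuity refers to any smooth positive measure.

Call a random pair $(x,\Phi)$, consisting of a $k$-flat $\Phi$ and a point $x\in\Phi$, *admissible* if

(i) given $x$, the law of $\Phi$ is absolutely continuous among the flats through $x$, and

(ii) the law of $\Phi$ is absolutely continuous among all $k$-flats.

**Proposition 1.** If $(x,\Phi)$ is admissible and the law $\nu$ of $x$ is $D$-diffuse, then the conditional law $\kappa_\Phi$ of $x$ given $\Phi$ is almost surely irreducible in $\Phi$.

We prepare the proof in an affine chart. The hyperplane at infinity is $\nu$-null, and almost every flat has the form $\{U_\theta=u\}$. In these co-ordinates, requirement (i) refers to ${\rm d}\theta$ and requirement (ii) to ${\rm d}\theta\,{\rm d}u$.

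Let $\nu_{\theta,u}$ be the conditional law of $\nu$ given $U_\theta=u$, multiplied by the density at $u$ of the absolutely continuous part of the image of $\nu$. Apply (F1) to the images of $\zeta\nu$, for $\zeta=1$ and for $\zeta$ in a countable dense set of continuous functions with compact support. For every $\theta$ and almost every $u$ we obtain the weak limit

$$\nu_{\theta,u}=\lim_{\delta\to0}\,(v\delta^D)^{-1}\,\nu|_{\{|U_\theta-u|\le\delta\}}. \tag{A.1}$$

This also provides a jointly measurable version.

The measure $\Lambda={\rm d}\theta\,{\rm d}u\,\nu_{\theta,u}({\rm d}x)$ is the restriction of ${\rm d}\theta\,\nu({\rm d}x)$ to the pairs for which $U_\theta(x)$ is a regular point of the image of $\nu$. The rest of ${\rm d}\theta\,\nu({\rm d}x)$ is carried by a Lebesgue null set of values of $(\theta,u)$. By requirements (i) and (ii), an admissible law therefore has a density with respect to $\Lambda$. In particular, $\kappa_\Phi\ll\nu_{\theta,u}$ almost surely.

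**Lemma 1.** Proposition 1 holds when $k=1$.

*Proof.* We show that almost all the $\nu_{\theta,u}$ have no atoms. A set of zero $D$-dimensional Hausdorff measure has a null image under every $U_\theta$. It is therefore $\Lambda$-null and, by admissibility, $\nu$-null. By (F2), $\nu$ charges no Lipschitz graph over a subset of $\mathbb R^D$.

*Step 1: narrow cones have little mass.* Define

$$\mathcal K(x,\theta,t)=\{x':z'\ne z,\ |U_\theta(x'-x)|\le t|z'-z|\}.$$

For $r=2^{-j}$ let $S_r(x)=\{x':r/2\le|z'-z|\le r\}$. Let $\omega_{x,r}$ be the image of $r^{-D}\nu|_{S_r(x)}$ under $x'\mapsto-(w'-w)/(z'-z)$. Regarding $\theta$ as a point of $\mathbb R^D$, put

$$q_{r,t}(x,\theta)=t^{-D}\omega_{x,r}\{\mathbb B(\theta,t)\}=(rt)^{-D}\nu\{S_r(x)\cap\mathcal K(x,\theta,t)\}.$$

The last set lies in $\{|U_\theta-u|\le rt\}$, where $u=U_\theta(x)$. By equation (A.1), $\Lambda$-almost everywhere,

$$\sup_{r,t}q_{r,t}<\infty,\qquad \limsup_{t\to0}q_{r,t}\le v\,\nu_{\theta,u}\{S_r(x)\}\to0\quad(r\to0). \tag{A.2}$$

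We strengthen this to

$$\lim_{r_0\to0}\ \limsup_{t\to0}\ \sup_{r\le r_0}q_{r,t}=0\qquad\Lambda\text{-almost everywhere}. \tag{A.3}$$

Fix $x$, $M$, $\lambda$ and $r_0$. Let $F$ be a compact set of values of $\theta$ on which $\sup_{r,t}q_{r,t}\le M$ and $\limsup_{t\to0}q_{r,t}\le\lambda$ for all $r\le r_0$. Let $\theta_*\in F$ be a Lebesgue density point of $F$. By (F1),

$$\omega_{x,r}\{F\cap\mathbb B(\theta_*,t)\}\le\lambda t^D\qquad(r\le r_0).$$

For $\theta\in\mathbb B(\theta_*,t)\setminus F$, the ball of radius $\operatorname{dist}(\theta,F)/2$ about $\theta$ lies in $\mathbb B(\theta_*,2t)\setminus F$. Choose disjoint balls of this kind whose fivefold enlargements cover $\mathbb B(\theta_*,t)\setminus F$. If a chosen ball has radius $\rho$, its enlargement lies in a ball of radius $8\rho$ centred in $F$, and so has mass at most $M(8\rho)^D$. Hence, uniformly in $r$,

$$\omega_{x,r}\{\mathbb B(\theta_*,t)\setminus F\}\le CM\operatorname{Leb}\{\mathbb B(\theta_*,2t)\setminus F\}=o(t^D).$$

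Thus $\limsup_{t\to0}\sup_{r\le r_0}q_{r,t}\le\lambda$ almost everywhere on $F$. Take countably many $M$, $\lambda$ and $r_0$. Expression (A.2), inner regularity and Fubini's theorem give equation (A.3), because $\Lambda\le{\rm d}\theta\,\nu({\rm d}x)$.

*Step 2: two cones cover a tube.* Fix a typical $\theta$ and $\lambda>0$, and use co-ordinates $x=(u,z)$ with $u=U_\theta(x)$. Sum the bound (A.3) over dyadic shells, and cut the $z$-axis into short intervals. This gives countably many Borel sets $E$, whose union carries $\nu_{\theta,u}$ for almost every $u$, with the following properties. Each $E$ is bounded in the $z$-direction and, for some $t_E>0$,

$$\nu\big[E\cap\mathcal K(x,\theta,t)\cap\{|z'-z|\le r\}\big]\le\lambda(rt)^D\qquad(x\in E,\ r>0,\ t\le t_E). \tag{A.4}$$

All $r>0$ are allowed because the left-hand side stops growing when $r$ exceeds the height of $E$.

Fix $t\le t_E$. Any two points of $E$ whose cones $\mathcal K(\cdot,\theta,t/4)$ miss $E$ satisfy $|z-z'|\le4|u-u'|/t$. Such points lie on a Lipschitz graph, and so form a $\nu$-null set. For any other $x\in E$ put

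$$H=\sup\{|z'-z|:x'\in E\cap\mathcal K(x,\theta,t/4)\}>0,$$

and choose $x^*$ in this intersection with $|z^*-z|\ge3H/4$.

Let $x'\in E$ satisfy $|u'-u|\le tH/4$. Then $|z'-z|\le H$ by the definition of $H$. If $|z'-z|\ge H/4$, then $x'\in\mathcal K(x,\theta,t)$. Otherwise $H/2<|z'-z^*|\le2H$ and $|u'-u^*|\le tH/2$, so $x'\in\mathcal K(x^*,\theta,t)$. By inequality (A.4),

$$\nu\big[E\cap\{|u'-u|\le tH/4\}\big]\le2\cdot8^D\lambda\,(tH/4)^D.$$

Let $t\to0$ along a sequence. The lower derivative of the image of $\nu|_E$ is then at most $C\lambda$ almost everywhere for that image, where $C$ depends only on $D$. The density of the absolutely continuous part of this image is $\nu_{\theta,u}(E)$, which is therefore at most $C\lambda$ for almost every $u$. Every atom of $\nu_{\theta,u}$ lies in some $E$, and $\lambda$ is arbitrary. ∎

**Lemma 2.** Let $(x,\Phi)$ be as in proposition 1. Let $x'$ be a conditionally independent copy of $x$ given $\Phi$, and suppose that $x'\ne x$ almost surely. Then the law of $(x,x')$ is absolutely continuous with respect to $\nu\otimes\nu$. Given $(x,x')$, the law of $\Phi$ is absolutely continuous among the flats through both points.

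*Proof.* The law of $(\theta,x,x')$ is carried by $\{z\ne z'\}$, and has a density with respect to

$$\Lambda_2={\rm d}\theta\int\nu_{\theta,u}\otimes\nu_{\theta,u}\,{\rm d}u.$$

Let $\zeta(\theta,x,x')\ge0$ be continuous with compact support in $\{z\ne z'\}$. By equation (A.1) and Fatou's lemma,

$$\int\zeta\,{\rm d}\Lambda_2\le\liminf_{\delta\to0}\iint\frac1{v\delta^D}\int_{|U_\theta(x'-x)|\le\delta}\zeta\,{\rm d}\theta\ \nu({\rm d}x)\,\nu({\rm d}x').$$

The affine map $\theta\mapsto U_\theta(x'-x)$ has Jacobian $|z'-z|^D$. By dominated convergence, the right-hand side equals

$$\iint|z'-z|^{-D}\int\zeta\,{\rm d}\tau_{x,x'}\ \nu({\rm d}x)\,\nu({\rm d}x'),$$

where $\tau_{x,x'}$ is Lebesgue measure on the affine space $\{\theta:U_\theta(x'-x)=0\}$. This space parameterizes the flats through $x$ and $x'$ in our chart. The resulting inequality between measures proves both claims. ∎

For $c\in\mathbb P^p$, let $\pi_c$ map $x\ne c$ to the line through $c$ and $x$. These lines form a projective space of dimension $p-1$.

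**Lemma 3.** Let $p\ge D+2$, let $\nu$ be $D$-diffuse, and let $\gamma$ be a probability measure that charges no hyperplane. Then the image $\pi_c\nu$ is $D$-diffuse for $\gamma$-almost every $c$.

*Proof.* The inverse image of a hyperplane lies in a hyperplane, so only surfaces need attention. Choose a countable, possibly empty, family of $(D+1)$-surfaces $N_i$ whose union has maximal $\nu$-mass. Let $T_xN_i$ be the projective tangent flat. It lies in a hyperplane, so $\gamma(T_xN_i)=0$. By Fubini's theorem, for $\gamma$-almost every $c$,

$$\nu\{x\in N_i:c\in T_xN_i\}=0\quad\text{for all }i. \tag{A.5}$$

Suppose that $\pi_c\nu$ charges a $D$-surface. Its inverse image $N$ is a $(D+1)$-surface of positive mass. Since $N$ is a cone, all its tangent flats contain $c$. By maximality, $\nu(N\cap N_i)>0$ for some $i$.

Near a point of $N\cap N_i$ where the tangent flats differ, there is a $C^1$ function that vanishes on $N$ and has non-zero differential along $N_i$. Near that point, $N\cap N_i$ lies in a $D$-surface. Countably many such neighbourhoods cover all these points, so they form a $\nu$-null set. Hence $c\in T_xN=T_xN_i$ for $\nu$-almost every $x\in N\cap N_i$. This contradicts equation (A.5). ∎

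*Proof of proposition 1.* We use induction on $k$, with $D$ fixed. Lemma 1 starts the induction, so let $k\ge2$.

Suppose that $c$ is a random point of $\Phi$, conditionally independent of $x$ given $\Phi$, with three properties.

(α) The law of $(c,x)$ is absolutely continuous with respect to $\gamma\otimes\nu$, where $\gamma$ charges no hyperplane.

(β) Given $(c,x)$, the law of $\Phi$ is absolutely continuous among the flats through $c$ and $x$.

(γ) Given $c$, the law of $\Phi$ is absolutely continuous among the flats through $c$.

The map $\pi_c$ identifies the $k$-flats through $c$ with the $(k-1)$-flats of $\mathbb P^{p-1}$. Those that also pass through $x$ correspond to those through $\pi_cx$. By properties (β) and (γ), the pair $(\pi_cx,\pi_c\Phi)$ is admissible conditionally on almost every $c$. By property (α) and lemma 3, the conditional law of $\pi_cx$ is $D$-diffuse.

The induction hypothesis applies. Since the law of $x$ given $(c,\Phi)$ is $\kappa_\Phi$, it yields

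$$\text{almost surely, }\kappa_\Phi\text{ charges no hyperplane of }\Phi\text{ through }c. \tag{A.6}$$

This event is measurable, because the largest mass of such a hyperplane is upper semicontinuous in the measure, the flat and the point.

We use statement (A.6) twice. First take $c$ uniform on $\Phi$. Given $x$, the pair $(\Phi,c)$ is absolutely continuous on the manifold $\{(\Phi,c):x,c\in\Phi,\ c\ne x\}$, by requirement (i). This manifold is a smooth bundle over $c\in\mathbb P^p\setminus\{x\}$, whose fibres consist of the flats through $c$ and $x$. This gives properties (α) and (β), with $\gamma$ uniform. Requirement (ii) gives property (γ) in the same way.

As $k\ge2$, every point of $\Phi$ lies in a hyperplane of $\Phi$ through $c$. Statement (A.6) therefore shows that $\kappa_\Phi$ has no atoms.

Now take $c$ to be a conditionally independent copy of $x$. It differs from $x$ almost surely. Lemma 2 gives properties (α) and (β) with $\gamma=\nu$, and property (γ) is requirement (i). If $\kappa_\Phi$ charged a hyperplane of $\Phi$, then $c$ would lie in that hyperplane with positive conditional probability. Statement (A.6) rules this out. ∎

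#### A.2.3. The regular part

Suppose first that $\mu$ is $D$-diffuse. Take $x\sim\mu$ and an independent $\theta$ with a positive density. Condition on the event that $U_\theta(x)$ is a regular point; if this event is null there is nothing to prove.

The point $x$ and its level set then form an admissible pair. The new law of $x$ is absolutely continuous with respect to $\mu$, and so is $D$-diffuse. The conditioning does not change the conditional laws on regular level sets. Proposition 1 and Fubini's theorem prove irreducibility for almost every $\theta$. With part (a), this gives part (c).

For general $\mu$, apply this result to the normalized $\mu_j$ within $F_j$, for each $j\ge1$. If the columns of $G_j$ are a basis of the directions of $F_j$, the index restricted to $F_j$ has matrix $G_j^{\rm T}B$, up to a translation. The map $B\mapsto G_j^{\rm T}B$ is a linear surjection, so the exceptional sets pull back to null sets.

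For $\mu_0$, (F2) shows that almost every level set meets its carrying surfaces in a countable set. The mixture formula is Bayes's rule on $A_B$, where the image of each $\mu_j$ has density $f_j$. This proves part (b). ∎

### A.3. Proof of theorem 2

Write $\|\cdot\|_2$ for the norm of $L^2(\mu)$.

**Lemma 4.** Let $X$ be bounded, let $g\in\mathcal C^s$, let condition 4 hold and let $J$ be non-singular. Suppose that $\{h_j\}$ is bounded in $\mathcal C^s$, $\theta_j\to\theta_0$ and $e_j=\|h_j(U_{\theta_j})-g(U)\|_2\to0$. Then

$$E\{|\nabla h_j(U)-\nabla g(U)|^2\mathbf 1_R\}\to0,$$

and eventually $|\theta_j-\theta_0|\le2\lambda_{\min}(J)^{-1/2}e_j$.

*Proof.* Every subsequence has a further subsequence that converges in $C^1$ on bounded sets. Its limit $h$ satisfies $h(U)=g(U)$ almost surely. Thus $h=g$, and hence $\nabla h=\nabla g$, Lebesgue almost everywhere on the regular set. This gives the first claim.

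With $\Delta_j=\theta_j-\theta_0$,

$$h_j(U_{\theta_j})-g(U)=(h_j-g)(U)+Z^{\rm T}\Delta_j\nabla h_j(U)+O(|\Delta_j|^2).$$

Subtracting the conditional mean given $U$ cannot increase the norm. Since $V=0$ off $R$,

$$e_j\ge\|V^{\rm T}\Delta_j\nabla h_j(U)\|_2-O(|\Delta_j|^2)\ge\{\lambda_{\min}(J)^{1/2}-o(1)\}|\Delta_j|.\qquad∎$$

Now fix $B_0$ for which theorem 1 holds and the top block is invertible.

*Part (a).* For a $k\times D$ matrix $\Delta$,

$$(\operatorname{vec}\Delta)^{\rm T}J\operatorname{vec}\Delta=E\big[\{\Delta\nabla g(U)\}^{\rm T}\operatorname{cov}(Z|U)\,\Delta\nabla g(U)\big].$$

By equation (2.2), this vanishes exactly when $\Delta\nabla g(U)=0$ almost surely on $R$. A non-zero $\Delta$ with this property exists exactly when $\Sigma_g$ is singular. Lemma 4 with $e_j=0$ gives the local uniqueness.

*Part (b).* Suppose that $g(U)=h(\beta^{\rm T}X)$, where $h$ is Lipschitz and $\beta\notin\mathcal S(B_0)$. The event $R\cap\{g'(U)\ne0\}$ has positive probability, and on it $g(U)$ has an absolutely continuous law. By (F2), $h^{-1}\{g(U)\}$ is countable almost surely on this event. The conditional law of $\beta^{\rm T}X$ given $U$ is then discrete, contrary to irreducibility.

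*Part (c).* Here we use the orthonormal index $B_0^{\rm T}X$. Let $g_1\in\mathcal C^s$ equal $|u|^2$ on a ball containing its range. Then $\Sigma_{g_1}$ is non-singular, so $\det\Sigma_{g+tg_1}$ is a non-zero polynomial in $t$. The links with non-singular $\Sigma_g$ therefore form a dense set, which is also open.

Let $K$ be the support of $\mu$. For an integer $L$, let $\mathcal N_L$ be the compact set of orthonormal $p\times D$ matrices with $\|(I-B_0B_0^{\rm T})B\|\ge1/L$. Let $\mathcal B_L$ consist of the links $g$ such that

$$g(B_0^{\rm T}x)=h(B^{\rm T}x)\quad(x\in K)\qquad\text{for some }B\in\mathcal N_L\text{ and }\|h\|\le L.$$

This set is closed, by the Arzelà–Ascoli theorem. Every link with a competitor in $\mathcal C^s$ lies in some $\mathcal B_L$, since a smaller subspace can be enlarged to a $D$-dimensional subspace other than $\mathcal S(B_0)$.

By Baire's theorem it remains to show that $\mathcal B_L$ has empty interior. We compare entropies, as in the treatment of Vitushkin's superposition theorem by Kolmogorov and Tikhomirov (1959). The idea is that a competitor's values on a set of tiny volume already determine much of $g$.

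Put $A=A_{B_0}$ and $\alpha=\operatorname{Leb}(A)>0$, and fix $\eta>0$ and $B_1\in\mathcal N_L$. By irreducibility, the set

$$\{B_1^{\rm T}x:x\in K,\ B_0^{\rm T}x=u\}$$

is infinite for almost every $u\in A$. Cover $B_1^{\rm T}K$ by a grid of closed cubes of side $l$. The number $M_l(u)$ of cubes meeting the displayed set tends to $\infty$ as $l\to0$.

Select each cube independently with probability $q$. The expected selected volume is at most $Cq$. The expected measure of those $u\in A$ whose set is missed is $\int_A(1-q)^{M_l(u)}{\rm d}u$, which tends to 0. Take $q$ small and then $l$ small, choose a selection by Markov's inequality, and double its cubes. We obtain

- a finite union $O$ of cubes of total volume at most $\eta$,
- a neighbourhood $\mathcal N$ of $B_1$, and
- a set $A'\subset A$ with $\operatorname{Leb}(A')\ge\alpha/2$,

such that each $u\in A'$ equals $B_0^{\rm T}x$ for some $x\in K$ with $B^{\rm T}x\in O$ for all $B\in\mathcal N$. Finitely many such triples $(O_i,\mathcal N_i,A_i')$ suffice to cover $\mathcal N_L$.

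Let $\chi$ be smooth, supported inside the unit cube, and equal to 1 on the concentric cube of half the side. Take a grid of cubes $Q$ of side $\epsilon\le1$, rescaled copies $\chi_Q$, and independent random signs $\sigma_Q$. For any $g$ and $t>0$ put

$$g_\sigma=g+t\epsilon^s\sum_Q\sigma_Q\chi_Q,\qquad\text{so that }\|g_\sigma-g\|\le Ct.$$

The indicator of the union of the central half-cubes tends weakly to $2^{-D}$. Hence, for small $\epsilon$, at least $\alpha\epsilon^{-D}/4$ of these half-cubes meet $A_i'$. For each of them choose a point $x_Q\in K$ as above.

If $g_\sigma\in\mathcal B_L$ through a matrix $B\in\mathcal N_i$, then

$$h(B^{\rm T}x_Q)=g(B_0^{\rm T}x_Q)+t\epsilon^s\sigma_Q$$

for all these cubes. By (F3) on $O_i$ and a net of $\mathcal N_i$, the possible vectors on the left are covered by

$$\exp\big[C\eta(L/t)^{D/s}\epsilon^{-D}+O\{\log(1/\epsilon)\}\big]$$

uniform balls of radius $t\epsilon^s/2$. Each ball is compatible with at most one choice of the signs concerned.

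Choose $\eta$ at the outset so that $C\eta(L/t)^{D/s}<\alpha\log(2)/4$. Summing over $i$ gives $P(g_\sigma\in\mathcal B_L)\to0$ as $\epsilon\to0$. Since $t$ is arbitrary, $\mathcal B_L$ has empty interior. ∎

### A.4. Proof of theorem 3

*The pilot.* The law of the pilot sample is within $n_0\beta(\ell)=o(1)$ in total variation of that of an independent sample. We may therefore treat it as independent in this step.

Let $m(x)=E(y|X=x)$. For $f\in\mathcal M_d$ put $T_f=(f-m)^2(X)-2\varepsilon(f-m)(X)$. Condition 2 and boundedness give, for small $|t|$,

$$E\exp(tT_f)\le\exp\{(t+Ct^2)\|f-m\|_2^2\}.$$

By (F3), the net has log-cardinality $O(\delta_d^{-d/s})=O(n_0\delta_d^2)$. Chernoff's inequality and a union bound show that, uniformly over the net, the pilot average satisfies

$$\big|\bar T_f-\|f-m\|_2^2\big|\le\tfrac12\|f-m\|_2^2+O_P(\delta_d^2).$$

For $d<D$, compactness and condition 5 keep $\mathcal M_d$ away from $m$. For $d>D$, the penalty dominates $\delta_d^2$. Hence $P(\hat d=D)\to1$, and the selected function has error $O_P(\delta_D)$.

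Compactness and condition 5 also make the selected subspace consistent. It therefore lies in our chart with probability tending to 1, and $\|\tilde g\|\le CL$. Lemma 4 gives

$$|\tilde\theta-\theta_0|=O_P(\delta_D)=o_P(r),\qquad\int|\nabla\tilde g(U)-\nabla g(U)|^2\mathbf 1_R\,{\rm d}\mu=o_P(1). \tag{A.7}$$

We work on the event that $\hat d=D$ and $|\tilde\theta-\theta_0|\le r/2$. By expression (2.3),

$$r/b\to0,\qquad nb^D/\log n\to\infty,\qquad b^s=o(n^{-1/2}).$$

*Cell sums.* Let $\xi(X)$ be bounded and vanish off $R$, and let $q$ be a polynomial. For $\theta=\theta_0$ or $\theta=\tilde\theta$ we claim that

$$\sum_Q\left|\frac1n\sum_{i\in I_Q}\xi(X_i)\,q\Big(\frac{U_{\theta,i}-c_Q}b\Big)-E\Big\{\xi(X)\,q\Big(\frac{U-c_Q}b\Big)\mathbf 1_{\{U\in Q\}}\Big\}\right|=o_P(1). \tag{A.8}$$

Replacing $U_{\theta,i}$ by $U_i$ in $q$ costs $O(r/b)$. Next replace $I_Q$ by $\{i\le n:U_i\in Q\}$. Apart from the $o(n)$ pilot observations, this affects only regular observations within $O(r)$ of a cube face. Their expected proportion tends to 0, because that region has volume $O(r/b)$ within the range of $U$.

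The resulting average for $Q$ has the stated mean, and its variance is at most

$$Cn^{-1}\sum_{j\ge0}\min\{P(U\in Q),\beta(j)\}\le Cn^{-1}\{P(U\in Q)\log n+n^{-1}\},$$

where $\beta(0)=1$. There are $O(b^{-D})$ relevant cubes, so the Cauchy–Schwarz inequality proves equation (A.8).

*Few regular observations are discarded.* Put $p_Q=P(U\in Q,R)$. Split

$$H_Q=n^{-1}\sum_{i\in I_Q}\phi_i(\tilde\theta)\phi_i(\tilde\theta)^{\rm T}=H_Q'+H_Q''$$

into the contributions of the regular and the other observations. Cube averages of a density converge to it in $L^1$, so equation (A.8) gives $\sum_Q\|H_Q'-p_Q\Gamma\|=o_P(1)$.

We also have $\sum_Q\min(p_Q,\|H_Q''\|)=o_P(1)$. To see this, take a compact null set that carries all but $\eta$ of the singular part of the law of $U$. The cubes within distance $b$ of it have total $p_Q$ tending to 0. The other cubes have total $\|H_Q''\|$ at most $C\eta+o_P(1)$.

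The leading entry of $H_Q$ is $|I_Q|/n$, and that of $\Gamma$ is 1. Hence $Q$ is retained if $\|H_Q-p_Q\Gamma\|<c\,p_Q$, for a small constant $c$. Every discarded cube therefore satisfies

$$p_Q\le C\|H_Q'-p_Q\Gamma\|+C\min(p_Q,\|H_Q''\|).$$

Summing this bound, and using the leading entries of $H'_Q$, shows that the discarded cubes contain $o_P(n)$ regular observations.

*The weights.* On a ball $|\theta-\tilde\theta|\le cb$, with $c$ a small constant, the averaged Gram matrices of all retained cubes have uniformly bounded inverses. Differentiating the least squares formula gives, for each multi-index $\alpha$,

$$|\partial^\alpha w_i(\theta)|\le C_\alpha b^{-|\alpha|}. \tag{A.9}$$

We show that

$$\sup_{|\theta-\tilde\theta|\le r}n^{-1}\sum_i|w_i(\theta)-\psi_i|^2=o_P(1). \tag{A.10}$$

By inequality (A.9) it suffices to take $\theta=\theta_0$. The map from $(\tilde S_i)$ to $(w_i(\theta_0))$ is an orthogonal projection, and

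$$\tilde S_i=\psi_i+\{\nabla\tilde g(U_i)-\nabla g(U_i)\}\otimes V_i+\nabla\tilde g(U_i)\otimes E(Z|U=U_i)+O(r).$$

The second term has mean square $o_P(1)$. This follows from expression (A.7) and the ergodic theorem, which holds uniformly over the totally bounded class of possible gradients.

In the third term, approximate $E(Z|U)$ within $\eta$ in $L^2(\mu)$ by a bounded Lipschitz function of $U$. The resulting product is within $O(b)$ of a constant on each $I_Q$, and the projection annihilates such constants. The projection of the third term therefore has mean square $o_P(1)$.

Finally consider the first term. It vanishes off $R$, so pilot observations and discarded cubes remove $o_P(1)$ of its mean square. For a retained cube put $T_Q=n^{-1}\sum_{i\in I_Q}\phi_i(\theta_0)\psi_i^{\rm T}$, and note that $\|T_Q\|\le C|I_Q|/n$. The fitted values of $\psi_i$ have mean square at most

$$C\sum_Q\frac n{|I_Q|}\|T_Q\|^2\le C\sum_Q\|T_Q\|=o_P(1),$$

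by equation (A.8) and $E(\psi|U)=0$. This proves equation (A.10).

*The estimating equation.* Condition on all the covariates and the pilot responses. The weights are then fixed, and the non-pilot errors are independent with mean 0. Consider

$$F(t)=n^{-1/2}\sum_iw_i(\tilde\theta+bt)\varepsilon_i,\qquad|t|\le c.$$

By inequality (A.9), each derivative of $F$ has a bounded second moment. Sobolev's inequality on this fixed ball gives $\sup|\nabla F|=O_P(1)$. Thus $F$ varies by $O_P(r/b)$ over $|t|\le r/b$. At $\theta_0$, equation (A.10) and a conditional variance calculation allow us to replace $w_i$ by $\psi_i$. The pilot terms of $\sum\psi_i\varepsilon_i$ contribute $O_P(n_0^{1/2})$. Hence, uniformly over $|\theta-\tilde\theta|\le r$,

$$n^{-1/2}\sum_iw_i(\theta)\varepsilon_i=n^{-1/2}\sum_i\psi_i\varepsilon_i+o_P(1).$$

Now write

$$y_i=\varepsilon_i+g(U_{\theta,i})-\{\nabla g(U_i)\otimes Z_i\}^{\rm T}\operatorname{vec}(\theta-\theta_0)+O(|\theta-\theta_0|^2).$$

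On each $I_Q$, $g(U_{\theta,i})$ is within $O(b^s)$ of a polynomial annihilated by the weights. Also $E[\psi\{\nabla g(U)\otimes Z\}^{\rm T}]=J$. Consequently, uniformly on the same ball,

$$n^{-1}\sum_iw_i(\theta)y_i=n^{-1}\sum_i\psi_i\varepsilon_i-\{J+o_P(1)\}\operatorname{vec}(\theta-\theta_0)+o_P(n^{-1/2}).$$

The point with $\operatorname{vec}(\theta-\theta_0)=J^{-1}n^{-1}\sum\psi_i\varepsilon_i$ lies in the ball with probability tending to 1, and makes this expression $o_P(n^{-1/2})$. The expression is therefore $o_P(n^{-1/2})$ at $\hat\theta$ as well, which gives the stated expansion. Lindeberg's theorem, applied conditionally on the covariates, gives the normal limit.

*Efficiency and part (b).* For a matrix $\Delta$ and a smooth $h$ with compact support,

$$(g-th)(U_{\theta_0+t\Delta})-g(U)=t\{Z^{\rm T}\Delta\nabla g(U)-h(U)\}+O(t^2).$$

Under normal errors, the Fisher information of this path is $\sigma^{-2}\|Z^{\rm T}\Delta\nabla g(U)-h(U)\|_2^2$. Its infimum over $h$ is $\sigma^{-2}(\operatorname{vec}\Delta)^{\rm T}J\operatorname{vec}\Delta$, which identifies the information bound.

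If $J$ is singular, take $|\Delta|=1$ with $J\operatorname{vec}\Delta=0$, and put $t=Kn^{-1/2}$. The Kullback–Leibler divergence between the sample laws is

$$\frac{K^2}{2\sigma^2}\|Z^{\rm T}\Delta\nabla g(U)-h(U)\|_2^2+o(1).$$

A suitable $h$ makes this eventually smaller than $\eta$. Since $K$ and $\eta$ are arbitrary, Pinsker's inequality excludes a locally uniform root $n$ rate. ∎
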